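# Telling cause from effect in noisy linear equations: Identifiability and the $n^{2/3}$ sample threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider high-dimensional variables related by $Y=AX+E$, where the covariance of the cause, the structure matrix and the covariance of the noise are freely independent. We prove that the causal direction is identifiable at every noise level and for every ratio of the dimensions, except in two trivial cases where the model is symmetric. Neither sparsity nor non-Gaussianity is needed. The direction is determined by traces of products of at most six covariance blocks, and five do not suffice. In dimension $n$, this yields a method that is consistent with $k\gg n^{2/3}$ samples. We show that no method is consistent on the same class of models when $k\ll n^{2/3}$.

## 1 Motivation

Two jointly Gaussian vectors satisfy a linear equation with independent noise in both directions,
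$$Y=AX+E\qquad\text{and}\qquad X=\tilde AY+\tilde E .$$
The *Trace Method* of Janzing et al. (2010) prefers the direction in which the structure matrix is in generic position relative to the covariance of the input. Zscheischler et al. (2011) interpreted generic position as free independence. Their main theorems show that an empirical trace condition holds in the causal direction and fails in the other, provided that $E=0$ and the sample size is proportional to the dimension.

Much less is known with noise. Janzing et al. (2010) treat orthogonal $A$ with isotropic noise at the population level. There, the violation has the opposite sign to the noiseless one. Zscheischler et al. (2011) show that their forward theorem fails under noise and outline a remedy for sparse $A$. Jambulapati et al. (2023) sharpen the concentration bounds. For noisy data with proportional sample size, they also bound the terms of a ridge estimator in the causal direction, but leave the analysis of the full statistic open. Other extensions concern general groups (Besserve et al., 2018) and kernel embeddings (Liu and Chan, 2018). We know of no earlier identifiability theorem for the general noisy model, even with known covariances.

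We improve on these results in three ways. First, we determine exactly which noisy free models are identifiable (Theorems 1 and 2). For this we replace the single trace condition by a finite list. Second, we reduce the sample size from order $n$ to any $k\gg n^{2/3}$ (Theorem 3). Third, we prove that the exponent $2/3$ is optimal (Theorem 4).

**Free probability** enters through two standard facts. Let $\tau$ be a tracial state. If $B$ is free from $\{f_1,\dots,f_j\}$, then
$$\tau(Bf_1\cdots Bf_j)=\sum_{\pi\in NC(j)}\tau_\pi(f_1,\dots,f_j)\prod_{V\in \pi^c}\kappa_{|V|}(B).\tag{1}$$
Here $\pi$ runs over non-crossing partitions, $\tau_\pi$ is the product of the traces over its blocks, $\pi^c$ is its Kreweras complement, and the $\kappa_i$ are free cumulants (Nica and Speicher, 2006, Lecture 14).

The second fact is subordination (Biane, 1998). If $N$ is free from an algebra containing $Z$, the conditional expectation of $G=(z-Z-N)^{-1}$ onto that algebra is
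$$(\zeta-Z)^{-1},\qquad \zeta=z-\sum_{j\ge1}\kappa_j(N)\,\tau(G)^{j-1}.\tag{2}$$
We use resolvents only as power series in $1/z$.

## 2 Theory

Let $X\in\mathbb R^n$ and $Y=AX+E\in\mathbb R^m$, with $E$ independent of $X$. We suppress the index $n$, denote the joint covariance by $K$, and write
$$\Sigma=\Sigma_X,\quad S=\Sigma_Y,\quad C=\Sigma_{YX},\quad P=CC^T,\quad N=\Sigma_E,\quad B=A^TA,\quad Z=A\Sigma A^T .$$

**Definition 1 (free model)**
A sequence of such models is *free* if the following hold.

1. The ratio $m/n$ has a limit in $(0,\infty)$. The matrices $\Sigma,B,N$ have bounded norms and convergent spectral measures. The limit for $B$ is not $\delta_0$, and the limits for $\Sigma$ and $S$ have no atom at $0$.
2. Asymptotically, $\Sigma$ is free from $B$, and $N$ is free from $\{A\Sigma^jA^T:j\ge0\}$.
3. The centered vector $U=(X,Y)-\mathbb E(X,Y)$ satisfies $\operatorname{var}(U^TQU)\le \mathrm{const}\cdot\|Q\|_F^2$ for all $Q$.

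A free model is *trivial* if $m/n\to1$, the limits of $B$ and $N$ are scalars, and in the limit either $N=0$ or $\Sigma$ is scalar.

Condition 2 holds almost surely if $A$ is fixed and $\Sigma,N$ are conjugated by independent uniform rotations (Collins and Śniady, 2006). If the noise is isotropic or zero, only $\Sigma$ needs to be rotated. Condition 3 holds for Gaussian vectors and, more generally, for bounded linear images of independent variables with bounded fourth moments.

In a trivial model, either $Y$ is a rotated and rescaled copy of $X$, or everything is isotropic. Both situations are symmetric in $X$ and $Y$.

### 2.1 X causing Y

Let $\Pi_X,\Pi_Y$ be the coordinate projections. A *mixed moment of order $l$* is a number $\operatorname{tr}(\Pi_{w_1}K\cdots\Pi_{w_l}K)$ with $w_i\in\{X,Y\}$. All quantities defined next are functions of mixed moments.

Rescale $Y$ so that $\operatorname{tr}S^2=\operatorname{tr}\Sigma^2$. Let $\phi$ denote $\operatorname{tr}(\cdot)/\operatorname{tr}\Sigma^2$, or its limit. Put $x_j=\phi(\Sigma^j)$ and $y_j=\phi(S^j)$, so that $x_2=y_2=1$, and set
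$$x=x_1,\quad y=y_1,\quad M=1/y_0,\quad r=\phi(P),\quad a=rx .$$
These five numbers are positive. The formula
$$\mathbb E f(\xi)g(\eta)=\phi\big(f(\Sigma)C^Tg(S)C\big)/r$$
defines a pair of real random variables. Denote their means by $p,q$, their variances by $s,s'$, and their centered versions by $\xi_0,\eta_0$. Set $\alpha=q-rp$ and $\delta=s'-r^2s$.

Let $G=(z-S)^{-1}$, $h=\mathbb E(z-\eta)^{-1}$ and $\chi_j=\phi(\Sigma^j(\omega-\Sigma)^{-1})$, where the series $\omega$ is determined by $\chi_2=rh$. Define $e,\nu,\kappa_3,\kappa_4$ by
$$\rho:=\frac{\phi(SG)-\chi_1}{\phi(G)}=e+\nu g+\kappa_3g^2+\kappa_4g^3+\cdots,\qquad g:=M\phi(G).\tag{3}$$
Finally, define $\lambda$ and $\theta$ by
$$\alpha=e+\lambda a,\qquad \delta=r^2\lambda+\theta x^2+\nu .\tag{4}$$
In the causal direction, $e,\nu,\kappa_3,\kappa_4$ will turn out to be the free cumulants of $N$, and $\lambda$ a positive multiple of the variance of $B$.

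**Definition 2 (trace conditions and delta)**
The trace conditions for $X\to Y$ are:

- **(C1)** $\mathbb E\xi^j=x_{j+2}$ for $1\le j\le4$.
- **(C2)** $\mathbb E\xi_0^j\eta_0=r\mathbb E\xi_0^{j+1}$ for $1\le j\le3$, $\ \mathbb E\xi_0\eta_0^2=r^2\mathbb E\xi_0^3$, and $\mathbb E\xi_0\eta_0^3=r^3\mathbb E\xi_0^4+2r\delta s$.
- **(C3)** $\phi(C\Sigma^iC^TC\Sigma^jC^T)=r^2(x_{i+j+4}+\lambda x_{i+2}x_{j+2})$ for $i,j\ge0$ with $i+j\le2$.
- **(C4)** $\phi(P^2S^2-PSPS)=r^2\big[r^2\lambda s+\theta(x^2x_4-2xx_3+1)+\nu(x_4+\lambda-M)\big]$.
- **(C5)** $\chi_1\big[\phi(P^2G)-r\chi_4\big]=r\chi_2\big[(z-\rho)h-1-\chi_3\big]+O(h^5)$.
- **(C6)** The numbers $\lambda,\ e,\ \nu,\ e^2\nu+e\kappa_3-\nu^2$ and $\nu\kappa_4+\nu^3-\kappa_3^2$ are nonnegative.

Let $\Delta_{X\to Y}$ be the sum of the absolute residuals in (C1)–(C5) and the negative parts in (C6). Define $\Delta_{Y\to X}$ by exchanging $X$ and $Y$.

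In (C5) each factor is needed only up to $h^3$. Hence both deltas are continuous functions of the mixed moments of order at most six.

**Theorem 1 (the conditions hold in the causal direction)**
*Every free model satisfies $\lim_{n\to\infty}\Delta_{X\to Y}=0$.*

We work with the limit objects. Formula (1) holds for $\phi$ if $\kappa_j(B)$ is replaced by $\beta_j=\kappa_j(B)x_0^{1-j}$. In particular $\beta_1=r$. The proof uses the following lemma, whose first identity is a form of multiplicative subordination.

**Lemma 1 (gap decomposition)**
*Let $H=A^T(\zeta-Z)^{-1}A$. There are scalar series $\omega,\Lambda$ such that, with $R=(\omega-\Sigma)^{-1}$,*
$$\phi(fH)=\phi(fR),\qquad \phi(f_1Bf_2H)=r\phi(f_1f_2R)+\Lambda\,\phi(f_1R)\phi(f_2R)$$
*for all polynomials $f,f_1,f_2$ in $\Sigma$.*

**Proof:** Expand $H=\sum_j\zeta^{-j-1}(B\Sigma)^jB$ and apply (1). If the block of $f$ contains $i$ copies of $\Sigma$, it leaves $i+1$ gaps of the form $B\Sigma\cdots\Sigma B$. These are partitioned independently, and each has the same total weight, which we call $1/\omega$. Summing over $i$ gives the first identity.

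For the second identity, the partitions with $f_1,f_2$ in one block contribute $r\phi(f_1f_2R)$. Otherwise, their blocks contain $i$ and $j$ copies of $\Sigma$ and enclose $i$ and $j$ gaps. The region between the two blocks has a total weight that does not depend on $f_1,f_2,i,j$. Summing over $i,j$ gives the product term. □

**Proof of Theorem 1:** Take $\zeta$ from (2). The choice $f=\Sigma^2$ in Lemma 1 gives $\chi_2=rh$, so the two definitions of $\omega$ agree. The choice $f=\Sigma$ gives $\chi_1=\zeta\phi(G)-y_0$. Thus $\rho=z-\zeta$, and the coefficients in (3) are the free cumulants of $N$. The last two expressions in (C6) are the Hankel determinants $\det(\tau N^{i+j+1})_{i,j=0}^1$ and $\det(\tau N^{i+j})_{i,j=0}^2$. They are nonnegative, as are $e$ and $\nu$.

Lemma 1 also gives $\mathbb E[f(\xi)(z-\eta)^{-1}]=\phi(f\Sigma^2R)/r$. The leading coefficient yields $\mathbb Ef(\xi)=\phi(f\Sigma^2)$ and hence (C1). Therefore $\mathbb E[(z-\eta)^{-1}\mid\xi]=(r\omega-r\xi)^{-1}$. Expanding in $1/(z-q)$, we find
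$$\mathbb E[\eta_0|\xi]=r\xi_0,\quad \mathbb E[\eta_0^2|\xi]=r^2\xi_0^2+\delta,\quad \mathbb E[\eta_0^3|\xi]=r^3\xi_0^3+2r\delta\xi_0+\mathrm{const},$$
which implies (C2).

Computing $\phi(PS)$ and $\phi(PS^2)$ from (1) gives
$$q=rp+\beta_2x/r+e,\qquad s'=r^2s+\beta_2+(r\beta_3-\beta_2^2)x^2/r^2+\nu .\tag{5}$$
So $r^2\lambda=\beta_2\ge0$ and $r^2\theta=r\beta_3-\beta_2^2$. This completes (C6), and (C3) is (1) with two factors.

By freeness of $N$, the left side of (C4) equals
$$\phi(P^2Z^2-PZPZ)+\nu\big(\phi(P^2)-Mr^2\big).$$
By (1) with four factors, the first term is
$$r^2\beta_2(x_4-x_3^2)+(r\beta_3-\beta_2^2)(x^2x_4-2xx_3+1).$$
This proves (C4).

Finally, the second identity of Lemma 1 gives
$$\phi(P^2G)=r\chi_4+\Lambda\chi_2^2,\qquad r(\zeta h-1)=\phi\big(PZ(\zeta-Z)^{-1}\big)=r\chi_3+\Lambda\chi_1\chi_2 .$$
Eliminating $\Lambda$ proves (C5). □

### 2.2 The backward direction

**Theorem 2 (the conditions fail in the anticausal direction)**
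*A free model satisfies $\lim_{n\to\infty}\Delta_{Y\to X}>0$ if and only if it is not trivial.*

We prepare the proof with two lemmas. A prime marks a quantity defined with $X$ and $Y$ exchanged. Note that $r'=r$. The first lemma is in the spirit of the regression characterizations of Bożejko and Bryc (2006).

**Lemma 2 (semicircular moments)**
*If (C2) holds in both directions, then $s=s'$. If also $r<1$, then $\xi_0$ and $\eta_0$ have third moment $0$ and fourth moment $2s^2$.*

**Proof:** We have $rs=\mathbb E\xi_0\eta_0=rs'$. Evaluating $\mathbb E\xi_0\eta_0^2$ and $\mathbb E\xi_0\eta_0^3$ in both ways gives
$$\mathbb E\eta_0^3=r\mathbb E\xi_0^3,\qquad \mathbb E\eta_0^4-2s^2=r^2(\mathbb E\xi_0^4-2s^2).$$
The same equations hold with $\xi$ and $\eta$ exchanged, which gives the claim. □

The conditions are preserved by a common rescaling of $X$ and $Y$. If $s>0$, we may therefore assume $s=1$.

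**Lemma 3 (three types of solution)**
*Suppose (C1)–(C6) hold in both directions, with $r<1$ and $s=1$. Put $\varepsilon=px-1-x^2$ and $\varepsilon'=qy-1-y^2$. Then one of the following holds.*

*(a) $\varepsilon=\varepsilon'=0$ and $y=rx$.*

*(b) $\varepsilon\neq0$ and $\varepsilon'=0$.*

*(c) We have $e,\lambda>0$. In terms of*
$$u=\frac e{\lambda a},\quad c=1+2u,\quad t=1-\frac\lambda M,\quad w=(1-t)u,$$
$$\ell=tM-1,\quad V=1-2u\ell,\quad D=c\ell-t,$$
*we have*
$$\frac{\varepsilon}{x^2}=\frac{uwV}{D},\qquad \frac{\varepsilon'}{y^2}=\frac{uw\,t(D+\ell)}{D(1+w)^2},\tag{6}$$
$$\frac px=c+2+\ell,\qquad \frac qy=M+\frac{c+1}{1+w}.\tag{7}$$
*Moreover $V>0$, the numbers $t,\ell,D,\varepsilon,\varepsilon'$ are nonzero and have the same sign, and*
$$wV(c\ell+1)\ge2c\ell D\ \text{ if }t>0,\qquad (1+t)|D|\ge|t|(1-t)\ \text{ if }t<0.\tag{8}$$

**Proof:** We have $\delta=1-r^2>0$. Abbreviate
$$F=r^2\varepsilon,\quad J=a^2+F=rpa-r^2,\quad \Theta=2\alpha-\lambda rp,$$
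$$\mu=My,\quad W=q-\mu,\quad d=M-\lambda,$$
and write $\rho=e+\nu h+\rho_2h^2+\rho_3h^3+\cdots$.

*Step 1: expansions.* By Lemma 2, the third and fourth free cumulants of $\xi$ and $\eta$ vanish. With (C1), this gives
$$zh=1+qh+h^2+O(h^5),\qquad \omega rh=1+rph+r^2h^2+O(h^5).$$
The recursion $\chi_{j+1}=\omega\chi_j-x_j$ now yields, up to $O(h^4)$,
$$\chi_1=ah-Jh^2+(rpJ-r^2a)h^3,\quad \chi_3=rh(p+rh),\quad \chi_4=rh\big[1+(p+rh)^2\big].$$
Likewise, the backward (C1) and (C3) give $\phi(P^2G)=r^2h[1+(q+h)^2+\lambda']+O(h^4)$. The two versions of (C3) with $i=j=0$ give $p^2+\lambda=q^2+\lambda'$. Thus (C5) becomes
$$\rho=\alpha+\delta h-(\lambda+2\alpha h+\delta h^2)\chi_1/h+O(h^3),$$
so that
$$\nu=\delta-2\alpha a+\lambda J,\qquad \rho_2=-a\nu+F\Theta .\tag{9}$$

Multiplying (3) by $z\phi(G)$ and using the backward (C1), we also have
$$\rho\,\big(1/M+(y+h)/z\big)=y-a+\delta h-(\alpha+\delta h)\chi_1+O(h^4).$$
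Compare the coefficients of $1,h,h^2$. Then multiply by $zh$ and compare those of $h^3$. The results are
$$\mu=Ma+e,\qquad \nu/M+ey=\delta-\alpha a=1-qa+J,\tag{10}$$
$$\rho_2/M+\nu y-e(qy-1)=\alpha J-\delta a,\tag{11}$$
$$\rho_3+(q+\mu)\rho_2+(1+M)\nu=M\big[\alpha^2J+\delta(\delta-2\alpha a)\big].\tag{12}$$
In particular $rp=W+ad$. Equations (9) and (10) give
$$\nu+e^2=M(\nu-\lambda F),\qquad M\varepsilon'=MF-\nu+e(W-a-y).\tag{13}$$
With these, (11) becomes
$$eM\varepsilon'=y\nu+F(\lambda\mu+\Theta-\alpha M).\tag{14}$$

*Step 2: condition (C4) factorizes.* By the backward (C3), its left side is $r^2\lambda'$. With $j=px-1$, it therefore reads
$$0=\lambda+p^2-q^2-\delta-\theta j^2-\nu(p^2+\lambda-M).$$
Substitute $q=rp+\alpha$ and $\nu M=\nu+e^2+\lambda MF$. By (9), $\lambda(\delta-\nu)-\alpha^2+e^2=-\lambda^2F$. The right side thus becomes
$$r^2\lambda+(\delta-\nu)(p^2-1)-2rp\alpha-\theta j^2+\lambda dF .$$
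By (4) and (9), $\delta-\nu=r^2\lambda+\theta x^2$ and $2r\alpha=\theta x+r^2\lambda p$. The expression therefore equals $\theta\varepsilon+\lambda dF$. Since $\theta x=r\Theta$, we obtain
$$F(\Theta+a\lambda d)=F(2\alpha-\lambda W)=0.\tag{15}$$

Set $T=\mu+e-(M-1)(W-a)$. Eliminating $\varepsilon'$ and then $e^2$ from (13) and (14) gives $-\nu T=F[\Theta-M(2\alpha-\lambda W)]$. Hence
$$F\Theta=-\nu T,\qquad \rho_2=-\nu(a+T).\tag{16}$$

*Step 3: the case $\nu=0$.* If $e=0$, then $\lambda F=0$ by (13). The option $\lambda=0$ would give $\alpha=0$ and, by (9), $\delta=0$. So $F=0$, and (10) and (13) give (a).

If $e>0$, then $\lambda F\ne0$ by (13). Equations (15) and (16) give $\Theta=d=0$, so $\alpha=\mu$. Now (14) gives (b).

*Step 4: the Hankel determinants for $\nu>0$.* Here $e>0$ by (C6). Put $\beta=(\nu\kappa_4+\nu^3-\kappa_3^2)/\nu^2\ge0$. We have
$$1/g=1/h+W+(1-M+\mu^2)h+O(h^2).$$
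Expand $\nu/(\rho-e)$ once in $g$ and once in $h$. Comparing the results gives
$$e+\kappa_3/\nu=M(W-a)-\mu\tag{17}$$
and
$$\beta=1+\rho_3/\nu-(a+T)^2-(M-\mu^2-\nu).$$
By (10), the last bracket equals $M(aW-J)$. By (9) and (13), $\alpha^2-\lambda\delta=d(\nu-\lambda F)-\nu$, so (12) reads
$$1+\rho_3/\nu=(q+\mu)(a+T)-M(r^2+J)+MJd(1-\lambda F/\nu).$$
Using $q+\mu-a-T=MW$ and $r^2+J=a(W+ad)$, we arrive at
$$\beta/M=W(T-a)+J+Fd-J\lambda dF/\nu .\tag{18}$$

Suppose $F=0$. Then $T=0$ by (16) and $M>1$ by (13). The definition of $T$ forces $W>a$, and (18) gives $\beta=-Ma(W-a)<0$. Hence $F\neq0$.

*Step 5: parametrization.* Now (15) gives $\lambda W=2\alpha>0$. It follows that $\lambda>0$ and
$$W=a(c+1),\quad T=aV,\quad \Theta=-a\lambda d,\quad e=Mwa,\quad y=a(1+w).$$
Together with $rp=W+ad$, these give (7).

Equation (16) reads $\lambda dF=\nu V$. This excludes $d=0$, where $V=c$. Equation (13) then gives $e^2=\nu D/t$. So $D/t>0$ and $F=a^2uwV/D$. Equation (14) becomes
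$$eM\varepsilon'=y\nu-Fd\alpha=\nu au(D+\ell).$$
This proves (6). Finally, (17) and (18) become
$$e+\kappa_3/\nu=e\,\frac{1+t}{1-t},\qquad \beta/M=F(c\ell+1)-2uc\ell a^2 .$$

If $t>0$, then $D,\ell>0$. The inequality $\beta\ge0$ gives $F,V>0$ and the first part of (8). If $t<0$, then $D,\ell<0$ and $V>0$. The inequality $e(e+\kappa_3/\nu)\ge\nu$ from (C6) gives the second part. The signs of $\varepsilon,\varepsilon'$ follow from (6). □

**Proof of Theorem 2:** The limiting mixed moments of a trivial model are symmetric, so both deltas vanish. Conversely, suppose that the conditions hold in both directions.

We first treat the degenerate cases. By freeness,
$$1=\phi(S^2)=r^2+\lambda a^2+2ae+(e^2+\nu)/M.$$
Hence $r\le1$. If $r=1$, then $B$ is scalar and $N=0$. Since $B\neq0$ and $S$ has no atom at $0$, we get $m/n\to1$, and the model is trivial.

If $s=0$, then $s'=0$, and (C1) shows that $\Sigma$ and $S$ are scalar. So is $N$, because variances of free summands add. Now $p=1/x$, $q=1/y$, $x_0=x^2$ and $y_0=y^2$, which give $\lambda=1/y_0-1/x_0=-\lambda'$. By (C6) both vanish, and the model is again trivial.

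It remains to exclude $r<1$, $s=1$. Apply Lemma 3 in both directions. Type (b) in one direction is compatible with no type in the other. Type (a) forces type (a) in the other direction, and then $r=1$. So both directions have type (c), and $t,t'$ have the same sign.

The rest of the argument uses only Lemma 3. By symmetry, we may assume $|\varepsilon'|/y^2\ge|\varepsilon|/x^2$. By (6), this means
$$t(D+\ell)\ge V(1+w)^2.\tag{19}$$

*Case $t>0$.* Since $t<1$, we have $\ell=V+D+t-1<V+D$. Thus (19) gives $V(1+2w)<2tD+V$, that is, $wV<tD$. By (8), $t(c\ell+1)>2c\ell$. This is impossible, because $t<1$ and $t<c\ell$.

*Case $t<0$.* Put $\sigma=-t$ and $L=-\ell=1+\sigma M$. Then $|D|=cL-\sigma$ and $V=1+2uL$. Inequality (8) gives
$$\sigma<1,\qquad \sigma(1+\sigma)\le(1-\sigma)|D|,\qquad |D|\ge cL(1+\sigma)/2 .\tag{20}$$
If $M\le1$, then $L\le1+\sigma$, so $\sigma(|D|+L)\le|D|\le V$. This contradicts (19), and therefore $M>1$.

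Since $1+w<c$, equation (7) gives $q/y>2+1/c$. Its primed version gives $p/x>1$. We also know that $p/x=c+2-L$ and $q/y=c'+2-L'$. Hence
$$L<c+1,\qquad 2u'>L'-1+1/c\ge L'/c .$$
Use the primed version of the first formula in (6), together with $w'\ge u'$, $V'\ge c'$ and $|D'|\le c'L'$. This yields
$$|\varepsilon'|/y^2\ge u'^2/L'>1/(4c^2).\tag{21}$$

We now prove the opposite bound. Inequality (19) says
$$1\le\frac{\sigma\,((c+1)L-\sigma)}{(1+(c-1)L)\,(1+u+\sigma u)^2}.$$
The right side increases with $L$, so we may replace $L$ by $c+1$. It then increases with $\sigma\in(0,1]$, since $\sigma$ times its logarithmic derivative is at least $1/c-1/(c(c+2))>0$. Setting $\sigma=1$ gives $c^3\le c+2$. In particular $w<2u<1$.

By (20), $\sigma(1+L/|D|)\le1+1/c$. The second formula in (6) therefore gives
$$\frac{|\varepsilon'|}{y^2}=\frac{uw}{(1+w)^2}\,\sigma\Big(1+\frac L{|D|}\Big)\le\frac{(c-1)^2(c+1)}{2c^3}\le\frac{c-1}{c^4}\le\frac1{4c^2}.$$
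This contradicts (21). □

### 2.3 Estimation from few samples

We estimate mixed moments by the cycle statistics of Li et al. (2014) and Kong and Valiant (2017), adapted to two blocks. Pair the $k$ independent observations, and let $U_1,\dots,U_{\lfloor k/2\rfloor}$ be the differences within pairs, divided by $\sqrt2$. The average of
$$\operatorname{tr}\big(\Pi_{w_1}U_{i_1}U_{i_1}^T\cdots\Pi_{w_l}U_{i_l}U_{i_l}^T\big)$$
over distinct indices is unbiased for the corresponding mixed moment. Substituting these averages in Definition 2 defines $\hat\Delta_{X\to Y}$ and $\hat\Delta_{Y\to X}$. Where an expression is undefined, any value may be assigned.

**Theorem 3 (consistency)**
*For every nontrivial free model, if $k/n^{2/3}\to\infty$, then $\hat\Delta_{X\to Y}$ tends to zero and $\hat\Delta_{Y\to X}$ tends to a positive constant, in probability. If $k\ge n^\gamma$ with $\gamma>5/6$, the convergence is almost sure.*

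**Proof:** Write $U_iU_i^T=K+Q_i$ and expand. A term with $j\geq1$ centered factors is an average of expressions $\operatorname{tr}(H_1Q_{i_1}\cdots H_jQ_{i_j})$ with $\|H_i\|=O(1)$.

By condition 3, the covariance operator of $Q_i$ is bounded with respect to the Frobenius norm. By independence, each expression has second moment $O(\prod_i\|H_i\|_F^2)=O(n^j)$. Two expressions are uncorrelated unless their index sets coincide. After division by $n$, each estimator therefore has variance
$$O\Big(\sum_{j=1}^6n^{j-2}k^{-j}\Big).$$
This tends to zero under the first hypothesis and is summable in $n$ under the second. Continuity and Theorems 1 and 2 complete the proof. □

### 2.4 Optimality of the sample size

The *mirror image* of a model, or of a covariance matrix, is obtained by exchanging $X$ and $Y$.

**Theorem 4 (lower bound)**
*Let $k=o(n^{2/3})$. For every sequence of decision rules there is a nontrivial Gaussian free model, with $m=n$ and $\|K-I\|\le0.9$, such that the probabilities of a correct decision on the model and on its mirror image sum to at most $1+o(1)$.*

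Known lower bounds for estimating a single moment (Kong and Valiant, 2017) do not imply this, since our two hypotheses must both be free models. We combine moment matching with two classical devices, the second moment method for mixtures and Lindeberg's replacement argument.

Call a covariance *balanced* if $X$ and $Y$ have equal dimension and its mixed moments of order at most five equal those of its mirror image.

**Lemma 4 (five orders do not suffice)**
*There are finitely supported laws for $\Sigma,B,N$ whose free model with $m=n$ is nontrivial and balanced in the limit. The laws of $\Sigma$ and $N$ have mass at least $1/2$ at $1$, and that of $B$ has mass at least $0.65$ at $0$. All matrices with spectra in these supports give $\|K-I\|\le0.8$.*

**Proof:** We use the normalized trace $\tau$ and a small parameter $b>0$. Put
$$p=1+2b-\tfrac23b^2,\qquad v=b(1-b)(p-1),\qquad \nu=(1-b^2)b-v.$$
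Define $s,\theta$ by the linear equations
$$\theta=(1-b^2)s-(1+b)v-\nu,\qquad 2b(1-b)ps=(1+b)(pv+\theta).\tag{22}$$
Then $s=b+O(b^3)$ and $\theta=O(b^3)$.

Prescribe the moments $X_j=\tau(\Sigma^j)$ by $X_1=1$ and
$$(X_2,X_3,X_4,X_5)=(1+b)\,(1,\ p,\ p^2+s,\ p^3+3ps).$$
Thus $\xi$ has mean $p$, variance $s$ and third central moment zero. The central moments of $\Sigma$ are
$$m_2=b,\quad m_3=\tfrac43b^2+O(b^3),\quad m_4=\tfrac73b^2+O(b^3),\quad m_5=O(b^3).$$
Let the first three free cumulants of $B$ be $b$, $v$ and $b\theta+v^2/b$. Set $\kappa_j(N)=\kappa_j(\Sigma)-\kappa_j(Z)$ for $j\le5$.

*Balance.* By construction, $S$ and $\Sigma$ share five moments, and $N$ has mean $1-b$ and variance $\nu$. In the present normalization, (5) reads
$$\mathbb E\eta=bp+v/b+1-b=p,\qquad \operatorname{var}\eta=b^2s+(1+b)v+\theta+\nu=s.$$
The equality $\mathbb E\eta^3=\mathbb E\xi^3$ is equivalent to
$$\kappa_4(P,S,S,S)=b(1+b)\big[\mathbb E(\xi-1)^3-m_3-2b(p-1)\big]=\tfrac23b^3+O(b^4).$$
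By freeness, the left side is $\kappa_4(P,Z,Z,Z)$. By (1), this is $(1+b)\kappa_4(B)$ plus an $O(b^4)$ term involving only the lower cumulants. So we achieve equality with some $\kappa_4(B)=\frac23b^3+O(b^4)$.

By (C2), $\mathbb E\xi^2\eta=\mathbb E\xi\eta^2$. The only remaining pair of mirror moments of order at most five is
$$\tau(C\Sigma C^TP)=b^2X_5+vX_2X_3,$$
$$\tau(P^2S)=b^3X_5+bv(2X_2X_3+X_4)+\kappa_3(B)X_2^2+(1-b)(b^2X_4+vX_2^2).$$
Their difference is $bX_2[2b(1-b)ps-X_2(pv+\theta)]$, which vanishes by (22).

*Existence of the laws.* The prescribed moments of $B$ are $b,\ 3b^2,\ 11b^3,\ \frac23b^3$, up to factors $1+O(b)$. Its size-biased law must therefore have mean $\sim3b$, variance $\sim2b^2$ and third central moment $\sim\frac23b^2$. The two-point law with these three moments has atoms at $\sim3b$ and $\sim1/3$, the second with weight $\sim18b^2$. Undoing the size bias gives masses $\sim1/3$ and $\sim54b^3$. We put the remaining mass at $0$.

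It follows that $\kappa_2(Z)=O(b^2)$ and $\kappa_j(Z)=O(b^3)$ for $j=3,4,5$. The five prescribed moments of both $(\Sigma-1)/\sqrt b$ and $(N-1)/\sqrt b$ thus tend to $(0,1,0,\frac73,0)$. The sequence $(\frac12,0,1,0,\frac73,0)$ has a positive definite Hankel matrix. By Gauss quadrature, every nearby sequence consists of the moments of orders $0,\dots,5$ of a positive three-point measure with bounded support. Adding mass $1/2$ at the origin and undoing the standardization gives the laws of $\Sigma$ and $N$.

As $b\to0$, we have $\|\Sigma-I\|,\|N-I\|\to0$ and $\|A\|^2\le1/3+o(1)$. Hence $\|K-I\|\le(1+\sqrt{13})/6+o(1)<0.8$. The model is nontrivial because $v>0$. □

The *Gram pair* of a sample consists of the matrices $(X_i^TX_j)_{i,j\le k}$ and $(Y_i^TY_j)_{i,j\le k}$.

**Lemma 5 (mirroring one block)**
*Let $K_0$ be a balanced $2D\times2D$ covariance with $\|K_0-I\|\le0.9$, and let $K_1$ be its mirror image. Append $n_0$ independent standard Gaussian coordinates to each of $X$ and $Y$. Then the Gram pairs of $k$ centered Gaussian observations from the two models have total variation distance $O_D((k/n_0)^3)$.*

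**Proof:** We may assume that $k/n_0$ is below a small constant depending on $D$. Rotate $X$ and $Y$ by independent uniform rotations, using the same rotations for all observations. This leaves the Gram pair unchanged. Let $L_0,L_1$ be the densities of the resulting samples relative to the standard Gaussian law.

With $H_i=K_i-I$, Gaussian integration gives
$$\langle L_i,L_j\rangle=\mathbb E\det(I-H_iOH_jO^T)^{-k/2}.$$
Here $O$ is the direct sum of the $D\times D$ corners of two independent uniform elements of $O(n_0+D)$.

Expand the integrand by its degree $l$ in $H_i$, which is also its degree in $H_j$. The expectation of each term is invariant under separate block rotations of $H_i$ and $H_j$. By the first fundamental theorem for the orthogonal group, invariant polynomials are spanned by complete contractions. The term therefore depends only on mixed moments of order at most $l$. Consequently, all terms with $l\le5$ cancel in $\|L_0-L_1\|_2^2$.

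The series is majorized termwise by that of $(1-\gamma)^{-kD}$, where $\gamma=0.81\|O\|^2\le0.81$. By Taylor's theorem, the terms with $l\ge6$ contribute at most
$$(kD+5)^6\,\gamma^6e^{3(kD+6)\gamma}.$$
The entries of $O$ are sub-Gaussian at scale $n_0^{-1/2}$, so $\mathbb Ee^{c_Dn_0\gamma}=O_D(1)$ for some $c_D>0$. Hence $\|L_0-L_1\|_2^2=O_D((k/n_0)^6)$. The Cauchy–Schwarz inequality gives the claim. □

**Proof of Theorem 4:** Choose deterministic, asymptotically free $D$-dimensional realizations of Lemma 4. For large $D$, both $\ker(\Sigma-I)\cap\ker A$ and $\ker(N-I)\cap\ker A^T$ have dimension at least $D/7$. In suitable bases, the joint covariance is therefore $K_D=I\oplus K_D^\circ$, with $\lceil D/7\rceil$ identity coordinates in each variable. After a perturbation of norm $o(1)$, we may assume that $K_D^\circ$ has rational entries.

We next make the balance exact. The *defect* of a covariance is the vector of its mixed moments of order at most five, minus those of its mirror image. It is additive under direct sums and changes sign under mirroring. The defect of $K_D^\circ$ is $o(D)$.

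Consider all rational covariances with equal block sizes and $\|K-I\|\le0.9$. Fix finitely many whose defects form a basis of the span of all their defects. The defect of $K^\circ_D$ has rational coordinates of size $o(D)$ in this basis. Clear the denominators. A direct sum of copies of $K_D^\circ$ and of these fixed matrices, or their mirror images, is then exactly balanced. Call it $K_D^*$. The added matrices occupy a fraction $o(1)$ of its coordinates.

In dimension $n$, take as many copies of $K_D^*$ as fit, each with the identity coordinates that accompany its blocks $K_D^\circ$. Fill the remainder with the identity. If $D=D(n)\to\infty$ slowly enough, all normalized traces converge to those in Lemma 4. So this is a nontrivial free model, and it has $n_0\ge n/8$ identity coordinates in each variable.

Gram pairs add over independent blocks. We can thus mirror the at most $n$ copies of $K_D^*$ one at a time, applying Lemma 5 at each step. The total variation distance between the Gram pairs of the model and its mirror image is $O_D(k^3/n^2)$. This tends to zero if $D(n)$ grows slowly enough.

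Finally, rotate $X$ and $Y$ independently and uniformly. Given its Gram pair, the rotated sample has a law that does not depend on the covariance. Averaged over the rotations, the two success probabilities therefore sum to at most $1+o(1)$. For each $n$, fix rotations for which the sum is at most its average. Rotations preserve Definition 1, so this gives the required model. □

## 3 Algorithm and two variants

Theorem 3 proves the consistency of the following rule. It has no tuning parameter and runs in polynomial time.

---
**Algorithm 1** Sixth-order Trace Method

1. **Input:** $k$ observations of $(X,Y)$.
2. Estimate the mixed moments of order at most six as in Section 2.3.
3. Compute $\hat\Delta_{X\to Y}$ and $\hat\Delta_{Y\to X}$.
4. Return the direction with the smaller value.

---

**Noiseless data.** If $E=0$ is known, any $k\to\infty$ suffices. Indeed, $e=M(y-rx)=0$, and $r<1$ in a nontrivial model, so $y<x$. The cause is thus the variable whose covariance has the larger value of $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. This is a second-moment analogue of the increase in anisotropy noted by Janzing et al. (2010). By the proof of Theorem 3, the required estimates have variance $O(1/(nk)+1/k^2)$.

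**Noise aligned with the mechanism.** The assumption on the noise cannot simply be dropped. For an inverse Wishart joint covariance with scalar scale matrix, the input covariance is rotation invariant and independent of the regression parameters in both directions (see Geiger and Heckerman, 2002).

Suppose, however, that we only assume $\Sigma$ to be asymptotically free from $\{A^TN^jA:j\ge0\}$. Then
$$A^TGA=\sum_j(B_z\Sigma)^jB_z,\qquad B_z=A^T(z-N)^{-1}A,$$
and the gap argument of Lemma 1 still proves (C1) and (C2). By Lemma 2, these two conditions alone identify the direction from $k\gg n^{2/3}$ samples, unless $r=1$ or
$$\mathbb E\xi_0^3=0\quad\text{and}\quad\mathbb E\xi_0^4=2s^2.$$
The last two equations concern only the spectrum of the cause.

## 4 Discussion

Under free independence, noise of any fixed strength leaves the causal direction of a nontrivial linear model identifiable. Its cost lies in the sample size: any divergent number of observations suffices without noise, whereas the threshold with noise is $n^{2/3}$. The exponent is $1-2/6$ because six is the lowest order of mixed moments that always separates the two directions.

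The results have limits. Theorem 3 concerns a fixed limiting model with bounded spectra and a fourth-moment condition, and we give no uniform lower bound on the backward violation. Theorem 4 concerns the whole class of free models. We have not proved it for the subclass in which $\Sigma$ and $N$ are rotated independently of $A$. Hidden common causes and the empirical performance of Algorithm 1 are not studied here.
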